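# Upper and Lower Bounds on the Computation per Time Step in Moving Horizon Estimation of Linear Constrained Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving horizon estimation (MHE) gains accuracy from constraints and pays for it with an optimization at every time step. We ask how much computation is needed to keep this accuracy, for a fixed detectable linear system with bounded polytopic constraints and a discounted quadratic cost. Let $M\le\infty$ be the horizon, suppose the process disturbance stays at distance at least $\sigma$ from the boundary of its set, and let $T=\min\{M,1/\sigma\}$. We compute the MHE estimate to accuracy $\varepsilon$ in $T\operatorname{polylog}(1/(\sigma\varepsilon))$ expected arithmetic operations per step. Conversely, for every $\delta>0$ there is a stable plant with box constraints on which matching the error of MHE, even up to prescribed constants, takes $T^{1-\delta}$ bits of memory for deterministic estimators. Under the Orthogonal Vectors hypothesis, it also cannot be done in $O(T^{1-\delta})$ operations per step, whatever warm start or arrival cost is used. For independent disturbances with uniformly bounded densities, $\operatorname{polylog}(1/\varepsilon)$ expected operations per step give expected accuracy $\varepsilon$, even for the full information estimate.

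## I. Introduction

MHE estimates the state by fitting a trajectory that satisfies the constraints to a window of recent data [1]. Without constraints, a quadratic arrival cost summarizes the whole past, and the work per time step is constant. With constraints, no exact summary of fixed size is known. This is the usual reason for replacing full information estimation by a finite window [2].

Much work seeks to reduce the remaining cost. The schemes in [3], [4] use an auxiliary observer to guarantee stability with limited iterations, and [5] reduces the number of variables by move blocking. Yang, Manzie and Pu [6], whose work is our starting point, apply a fixed number of warm-started iterations to the discounted MHE of [7]. They assume that the solver returns a feasible trajectory and derive small-gain conditions for closed-loop stability. These results give budgets that suffice for stability. A Luenberger observer is also stable, however, so they leave open the cost of the accuracy that constraints provide.

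Other studies concern the effect of truncating the data. In [8], MHE is compared with an infinite-horizon estimator under a turnpike assumption. Such assumptions can be verified locally through decay of sensitivity, under uniform regularity conditions [9]. For set-membership filters, [10] reduces the complexity of the sets by outer approximation, and [11] bounds the effect of the initial set. Conditional lower bounds are known for dynamic least squares [12] and dynamic linear programs [13], but they do not concern the data of one fixed plant.

In this paper, we determine the worst-case exponent of the computation per step, for bounded polytopic constraints and conditionally on a standard complexity hypothesis. The governing quantity is $T=\min\{M,1/\sigma\}$, where $\sigma$ is the distance of the process disturbance from the boundary of its set. Theorem 1 shows that about $T$ operations suffice for the problem of [6]. It needs no regularity of the active constraints, and it covers $M=\infty$.

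Our main contribution is the converse, Theorem 2. We construct time-invariant plants whose feasible trajectories store a database of nearly $T$ entries. A few further samples then pose a query, and the answer appears in the state. Any estimator whose error is comparable to that of MHE must answer the query. This gives an unconditional memory bound, and a time bound under the Orthogonal Vectors hypothesis. Both are worst-case bounds and do not depend on the MHE cost function. We know of no earlier bounds of this kind for constrained linear state estimation.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\|x\|_P^2=x^\top Px$, and $\mathbf 1$ is the all-ones vector. Vector inequalities are entrywise and logarithms have base 2. The letter $c$ denotes sufficiently large constants, which may differ between occurrences. These constants, and those in $O(\cdot)$, may depend on the plant, its constraint sets and the weights. They never depend on $t$, $M$, $\sigma$, $\varepsilon$ or the data. The notation $\tilde O(\cdot)$ also hides logarithmic factors.

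## II. System and MHE Formulation

### A. Dynamic System with Constraints

Consider
$$x_{t+1}=Ax_t+Bu_t+w^1_t,\qquad y_t=Cx_t+w^2_t, \tag{1}$$
and write $w_t=(w^1_t,w^2_t)$. The input is known and may be generated by feedback.

**Assumption 1.** For all $t$, we have $x_t\in\mathcal X$, $u_t\in\mathcal U$, $y_t\in\mathcal Y$ and $w_t\in\mathcal W=\mathcal W_1\times\mathcal W_2$. These sets are bounded polytopes.

**Assumption 2.** The matrices $P,Q,R\succ0$ and the number $\eta\in(0,1)$ satisfy, for all $x$ and $w=(w^1,w^2)$,
$$\|Ax+w^1\|_P^2\le\eta\|x\|_P^2+\|w\|_Q^2+\|Cx+w^2\|_R^2. \tag{2}$$

This is the detectability condition of [6], [7].

Let $\sigma_t$ be the radius of the largest ball around $w^1_t$ that lies in $\mathcal W_1$. A trajectory has *margin* $\sigma\in(0,1/2]$ if $\sigma_t\ge\sigma$ for all $t$. No margin is required in the other constraints.

### B. Moving Horizon Estimation

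For $m\le t$, let $\mathcal F_t^m$ be the set of sequences $z=(\hat x_i,\hat w_i,\hat y_i)$ that satisfy (1) with the given inputs and satisfy $\hat w_i\in\mathcal W$, $\hat y_i\in\mathcal Y$ for $t-m\le i<t$, and $\hat x_i\in\mathcal X$ for $t-m\le i\le t$. This set is convex and contains the true trajectory. Given a prior $\bar x\in\mathcal X$, define
$$
\begin{aligned}
J_m(z)&=\sum_{j=1}^m\eta^{j-1}\big(2\|\hat w_{t-j}\|_Q^2+\|\hat y_{t-j}-y_{t-j}\|_R^2\big),\\
V_m(z)&=2\eta^m\|\hat x_{t-m}-\bar x\|_P^2+J_m(z).
\end{aligned}
$$

Let $M\in\{1,2,\dots,\infty\}$ and $M_t=\min\{M,t\}$. As in [6], the MHE estimate $x_t^*$ is the final state of the minimizer of $V_{M_t}$ over $\mathcal F_t^{M_t}$. The case $M=\infty$ is full information estimation. The largest error of a feasible solution is
$$r_t=\max\{\|\hat x_t-x_t\|:z\in\mathcal F_t^{M_t}\}.$$

### C. Estimators and Their Cost

An *estimator* is any algorithm that is given $M$ and $\sigma$ offline, receives $(u_{t-1},y_{t-1})$ at step $t$, and returns an estimate $\tilde x_t$. Everything it keeps between steps counts as memory, including past data and warm starts. We call it

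- *$\varepsilon$-accurate* if $\|\tilde x_t-x_t^*\|\le\varepsilon$,
- *$\Gamma$-competitive* if $\|\tilde x_t-x_t\|\le\Gamma(r_t+1)$,

for every $t$ and every trajectory with margin $\sigma$. A randomized estimator is $\Gamma$-competitive if the second inequality holds with probability at least $2/3$ for each $t$ and each such trajectory.

The second requirement is much weaker than the first. It holds with $\Gamma=1$ for every 1-accurate estimator. It also holds for every solver that returns a feasible point, whatever its cost function and iteration number, and hence for all solvers admitted in [6, Assumption 5]. Our upper bound meets the first requirement, and our lower bound uses only the second.

Time is counted in operations of a random-access machine with unit-cost arithmetic. Rounding errors are not analyzed. The lower bound on time assumes the following for the machine on which the estimator runs.

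**Orthogonal Vectors (OV) hypothesis.** For every $\delta>0$ there is $c_0$ such that no bounded-error randomized algorithm solves the following problem in expected time $O(\bar n^{2-\delta})$: given two sets of $\bar n$ vectors in $\{0,1\}^{\lceil c_0\log\bar n\rceil}$, decide whether a vector of the first set is orthogonal to a vector of the second.

For the usual machine with words of logarithmic length, this follows from the randomized Strong Exponential Time Hypothesis [14], [15].

## III. Computation Needed per Time Step

We first show that data older than about $1/\sigma$ steps can be discarded and that the remaining problem can be solved in nearly linear time. We then construct plants for which these data cannot be compressed. Propositions 1–3 are proved in the Appendix.

### A. The Truncated MHE Scheme

Alg. 1 works with at most $N$ samples, however large $M$ is. As in [6], the prior is the scheme's own earlier output, $\bar x=\tilde x_{t-M_t}$.

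> **Algorithm 1: Truncated MHE**
>
> **Require:** $M$, $\sigma$, window $N$, tolerance $\tau$, and $\tilde x_0\in\mathcal X$.
>
> **For** $t=1,2,\dots$ **do**
> 1. Set $m=\min\{M_t,N\}$ and discard data older than $m$ steps.
> 2. Set $f=V_m$ if $M_t\le N$, and $f=J_m$ otherwise.
> 3. Obtain $\tilde x_t$ by applying the solver of Proposition 2 to $f$.

Call $z\in\mathcal F_t^m$ *$\tau$-optimal* for $f$ if $f(z)$ exceeds the minimum over $\mathcal F_t^m$ by at most $\tau$.

**Lemma 1.** Suppose Assumptions 1–2 hold and $z,z'\in\mathcal F_t^m$ are $\tau$-optimal for $f$. Then $\|\hat x_t-\hat x_t'\|_P^2$ is at most $4\tau$ if $f=V_m$, and at most $4\tau+O(\eta^m)$ if $f=J_m$.

*Proof.* Let $q$ be the quadratic part of $f$. The midpoint of $z$ and $z'$ is feasible, so
$$q(z-z')=2\big(f(z)+f(z')-2f(\tfrac{z+z'}2)\big)\le4\tau.$$
Applying (2) $m$ times to the difference of the two trajectories gives
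$$\|\Delta\hat x_t\|_P^2\le\eta^m\|\Delta\hat x_{t-m}\|_P^2+\sum_{j=1}^m\eta^{j-1}\big(\|\Delta\hat w_{t-j}\|_Q^2+\|\Delta\hat y_{t-j}\|_R^2\big).$$
For $f=V_m$, the right-hand side is at most $q(z-z')$. For $f=J_m$, the sum is at most $q(z-z')$, and the first term is $O(\eta^m)$ because $\mathcal X$ is bounded. ∎

### B. Forgetting of Old Constraints

The factor $\eta$ discounts old costs, but it does not discount old constraints. Their influence decays at a rate set by the margins. Let $D>0$ bound the diameters of $\mathcal X$ and $\mathcal W_1$.

**Proposition 1.** Suppose Assumptions 1–2 hold and $N\le M_t$. For every prior in $\mathcal X$, the last $N$ steps of the MHE solution are $O(\Theta_t)$-optimal for $J_N$, where
$$\Theta_t=\eta^N+\sum_{j=1}^N\eta^{j-1}\prod_{i=t-N}^{t-j-1}\Big(1-\frac{\sigma_i}{D}\Big). \tag{3}$$

The margin also yields an exact penalty for the dynamics. This lets us use the interior-point method of Dong, Lee and Ye [16] without knowing a feasible trajectory.

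**Proposition 2.** Suppose Assumptions 1–2 hold, $f\in\{J_m,V_m\}$ and $\sigma,\tau\in(0,1/2]$. There is a solver that returns a point $\tilde x\in\mathcal X$ in expected time $m\operatorname{polylog}(m/(\sigma\tau))$. If $\sigma_i\ge\sigma$ for $t-m\le i<t$, then $\tilde x$ is within $O(\tau)$ of the final state of a $\tau$-optimal point of $\mathcal F_t^m$.

### C. Plants Whose Constraints Store a Database

Fix an integer $\kappa$ and a gain $\Lambda$. Let $\xi=(\rho_1,\dots,\rho_\kappa,\alpha)$ consist of $\kappa$ *registers* and an *accumulator*. Stack the following linear forms in $(\xi,\xi^+)$ into a vector $G_0\xi+G_1\xi^+$:
$$\pm(\rho_j^+-\rho_j),\qquad\pm\alpha^+,\qquad\pm(\alpha^+-2\alpha),\qquad\pm(\alpha^+-\alpha-\chi\rho_j), \tag{4}$$
where $1\le j\le\kappa$ and $\chi\in\{-1,0,1\}$. The plant has state $x=(\xi,v,o)$, with $o$ scalar, and process disturbance $w^1=(w^\xi,w^v,w^o)$:
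$$
\begin{aligned}
\xi_{t+1}&=w_t^\xi, & v_{t+1}&=G_0\xi_t+u_t+w_t^v,\\
o_{t+1}&=\Lambda\alpha_t+w_t^o,\quad & y_t&=v_t+G_1\xi_t+w_t^2.
\end{aligned}\tag{5}
$$
All constraint sets are boxes centered at the origin, with these half-widths:

| $w^\xi,\ w^o,\ w^2,\ y,\ \xi$ | $w^v$ | $u$ | $v$ | $o$ |
|:-:|:-:|:-:|:-:|:-:|
| $1$ | $4$ | $7$ | $13$ | $\Lambda+1$ |

The set $\mathcal X$ is invariant under all admissible inputs and disturbances. Moreover $A^2=0$, so Assumption 2 holds for suitable weights. Although the dynamics forget the state in two steps, the output constraint links each $\xi_t$ to $\xi_{t+1}$, and the input selects which links are tight.

**Proposition 3.** For every integer $k\ge1$ and every $\Gamma\ge1$, there are a plant (5) and a constant $c$ with the following property. Let $n,h\ge1$ be integers with
$$M\ge cnh^2,\qquad 1/\sigma\ge cn2^{23h}. \tag{6}$$
For all $a^1,\dots,a^n,b\in\{0,1\}^{kh}$, there are a trajectory with margin $\sigma$ satisfying Assumption 1 and a time $t_*$ such that:

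1. All measurements equal $(1-\sigma)\mathbf 1$.
2. The inputs before $t_*$ consist of a *prefix* of length $O(nh^2)$ that does not depend on $b$, followed by a *suffix* of length $O(h)$ that does not depend on the $a^i$. Both lengths are independent of the vectors, and the inputs can be generated in $\operatorname{poly}(h)$ operations each.
3. If $\|\tilde x-x_{t_*}\|\le\Gamma(r_{t_*}+1)$, then the last entry of $\tilde x$ exceeds $\Lambda/4$ if and only if some $a^i$ is orthogonal to $b$.

### D. Bounds on the Computation

Recall that $T=\min\{M,1/\sigma\}$.

**Theorem 1.** Suppose Assumptions 1–2 hold. Let $M\le\infty$ and $\varepsilon\in(0,1/2]$.

(a) With $N=\lceil c\sigma^{-1}\log(1/\varepsilon)\rceil$ and $\tau=\varepsilon^2/c$, Alg. 1 is $\varepsilon$-accurate on trajectories with margin $\sigma$. It keeps $O(T\log(1/\varepsilon))$ numbers between steps, and each step takes expected time $T\operatorname{polylog}(1/(\sigma\varepsilon))$.

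(b) Suppose that, in place of a margin, the $w_t^1$ are independent with densities bounded by a common constant. Then Alg. 1 can be tuned so that $\mathbb E\|\tilde x_t-x_t^*\|\le\varepsilon$ for all $t$, with expected time $\operatorname{polylog}(1/\varepsilon)$ per step. The constants may depend on the density bound.

*Proof.* Suppose $\sigma_i\ge\sigma$ throughout the window used by Alg. 1. If $M_t\le N$, Proposition 2 and Lemma 1 give $\|\tilde x_t-x_t^*\|^2=O(\tau)$. If $M_t>N$, they combine with Proposition 1 to give
$$\|\tilde x_t-x_t^*\|^2=O(\tau+\Theta_t). \tag{7}$$

(a) Put $\bar\eta=\max\{(1+\eta)/2,\,1-\sigma/D\}$. Summing a geometric series in (3) gives $\Theta_t=O(\bar\eta^N)$. Since $1-\bar\eta\ge\sigma/c$, the stated parameters give accuracy $\varepsilon$. The cost follows from Proposition 2 and $m\le\min\{M,N\}$.

(b) The points of $\mathcal W_1$ within distance $s$ of its boundary have volume $O(s)$. Hence $\Pr(\sigma_i<s)=O(s)$, and $\mathbb E\sigma_i$ is bounded below by a positive constant. By independence, $\mathbb E\Theta_t$ decays exponentially in $N$. Choose $N=\lceil c\log(1/\varepsilon)\rceil$ and $\tau=\varepsilon^2/c$, and run the solver with $\sigma=\varepsilon/(cN)$. The probability that some margin in the window is below $\sigma$ is $O(N\sigma)$, and in that event the error is at most $D$. On the complementary event the bounds above apply, and Jensen's inequality completes the proof. ∎

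**Theorem 2.** For all $\delta\in(0,1)$, $\Gamma\ge1$ and $\ell\ge1$, there is a plant (5) for which the following hold.

(a) Whenever $T$ is sufficiently large, every deterministic $\Gamma$-competitive estimator needs at least $T^{1-\delta}$ bits of memory.

(b) Under the OV hypothesis, no $\Gamma$-competitive estimator, even a randomized one, has offline time $O(T^\ell)$ and expected time $O(T^{1-\delta})$ at every step. This is true even if it must work only for $M=1/\sigma$, or only for $M=\infty$.

Moreover, there is a single plant (5), depending only on $\Gamma$, for which the following holds.

(c) Deterministic $\Gamma$-competitive estimators need $\Omega(M/\log^2M)$ bits when $M$ is finite and $\sigma\le M^{-47}$. Under the OV hypothesis, for no $\delta>0$ is there a $\Gamma$-competitive estimator with offline time $\operatorname{poly}(M,\log(1/\sigma))$ and expected time $M^{1-\delta}\operatorname{polylog}(1/\sigma)$ at every step.

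*Proof.* We use the plant of Proposition 3, with $k$ large enough for both (a) and (b).

(a) Let $k\ge46/\delta$, $n=\lceil T^{1-\delta}\rceil$ and $h=\lceil2\lceil\log n\rceil/k\rceil$. Then $n2^{23h}=O(n^{1+\delta})=o(T)$ and $nh^2=o(T)$, so (6) holds for large $T$.

Let $b^i$ be the $\lceil\log n\rceil$-digit binary code of $i-1$, followed by its complement and padded with zeros. These vectors are distinct and have the same positive number of ones. For a set $I\subseteq\{1,\dots,n\}$, put $a^i=\mathbf 1-b^i$ if $i\in I$, and $a^i=\mathbf 1$ otherwise. Then $a^i$ is orthogonal to $b^j$ exactly when $i=j\in I$.

Feed the estimator the prefix for $I$. If the suffix for $b^j$ follows, its output reveals whether $j\in I$. The suffix, the measurements and the time index do not depend on $I$. So the $2^n$ prefixes must leave $2^n$ different memory contents.

(b) Let $c_0$ be the OV constant for $\delta/(4\ell)$, and let $k\ge92c_0\ell/\delta$. Given an OV instance of size $\bar n$, let $T$ be the least power of two with $T\ge\bar n^{1/\ell}$. Put
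$$\sigma=1/T,\qquad n=\lceil T^{1-\delta/2}\rceil,\qquad h=\big\lceil\lceil c_0\log\bar n\rceil/k\big\rceil,$$
and pad the vectors with zeros. Then $2^{23h}=O(T^{\delta/4})$, so for large $\bar n$, (6) holds with both $M=T$ and $M=\infty$.

Cover the first set by $\lceil\bar n/n\rceil$ batches of $n$ vectors. For each batch, feed its prefix to the estimator. Then, for each $b$ in the second set, feed the suffix, read the answer, and undo the memory writes made during the suffix. At the end of the batch, undo the prefix as well. Undoing writes from a log costs a constant factor, and is a standard device for dynamic algorithms [17].

Each answer is distributed as in an ordinary run, so it is correct with probability at least $2/3$. After $O(\log\bar n)$ independent repetitions, all majority votes are correct with high probability. The total expected time is
$$\tilde O\big(T^\ell+(\bar n^2/n)\,T^{1-\delta}\big)=\tilde O\big(\bar n^{2-\delta/(2\ell)}\big),$$
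which contradicts the choice of $c_0$.

(c) Take $k=1$. For memory, repeat (a) with $n=\lfloor M/(c'\log^2M)\rfloor$, where $c'$ is a large constant. Now $n2^{23h}=O(n^{47})=o(M^{47})$, so (6) holds for large $M$. For time, repeat (b) with $M=T$, with $\ell\ge1$ bounding the degree of the offline time, and with $1/\sigma$ the least power of two satisfying (6). Then $\log(1/\sigma)=O(\log\bar n)$, and the same contradiction results. ∎

**Remark 1.** Theorem 2 also applies to set-membership estimation without inputs, where $\hat y_i=y_i$ is imposed in place of $\hat y_i\in\mathcal Y$. Set $u\equiv0$ and keep the disturbances (9) of the Appendix. The measurements become $y_{t+1}=g_t+(2\sigma-5)\mathbf 1$ and now carry the prefix and suffix. Every trajectory consistent with them satisfies (8), so the rest of the proof is unchanged.

**Remark 2.** Consider Theorem 1(a) with $M=\infty$. Applying Lemma 1 to the true trajectory gives
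$$\|\tilde x_t-x_t\|\le c\,\eta^{t/2}\|\tilde x_0-x_0\|+c\max_{i<t}\|w_i\|+\varepsilon.$$
This bound does not involve the state or the controller. Suppose the controller makes the plant input-to-state stable with respect to the estimation error and $w$, as in [6, Assumption 4]. The closed loop is then a cascade, and it is input-to-state stable up to an offset that vanishes with $\varepsilon$. No small-gain condition is needed.

## IV. Case Study with an Integrator

A scalar example shows where the time scale $1/\sigma$ comes from. Let $A=B=C=1$, $\mathcal X=[0,2]$, $\mathcal W_1=[-1,1]$, $\mathcal W_2=[-2,2]$ and $\mathcal U=\mathcal Y=[-4,4]$. Take $x_0=2$, $w_t^1=1-\sigma$ and $w_t^2=0$. Apply $u_0=\sigma-3$, and $u_t=\sigma-1$ afterwards. Then $x_t=0$ for $t\ge1$.

If the window contains step 0, every feasible trajectory has $\hat x_1\le\sigma$ and rises by at most $\sigma$ per step. Hence $r_t\le t\sigma$. If the window omits step 0, then $\hat x\equiv2$ is feasible and $r_t=2$. One sample therefore remains informative for about $1/\sigma$ steps, whatever the discount factor.

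In this example an interval summarizes the feasible states. Theorem 2 shows that in a higher, but still fixed, dimension no short summary need exist. On the plants (5), a deterministic finite-precision estimator that keeps a fixed window together with a quadratic arrival cost, an ellipsoid or a zonotope of fixed order cannot remain $\Gamma$-competitive with full information estimation as $\sigma\to0$.

## V. Conclusion

For fixed detectable linear systems with bounded polytopic constraints, discounted MHE can be reproduced with about $\min\{M,1/\sigma\}$ operations and stored numbers per step. Over this class of plants the exponent is optimal. This holds unconditionally for the memory of deterministic estimators, and under the OV hypothesis for time. The hard cases use specially built plants and disturbances that stay near their bounds for a long time. Under independent disturbances with bounded densities, the cost is independent of the horizon. Three questions remain open: upper bounds for undiscounted costs, lower bounds on time averaged over many steps, and the exact exponent of $1/\sigma$ in a given state dimension.

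## VI. Appendix

**Proof of Proposition 1:** Let $z=(\hat x,\hat w,\hat y)$ minimize $J_N$ over $\mathcal F_t^N$. We construct $z'\in\mathcal F_t^{M_t}$ that follows the true trajectory until time $t-N$ and then approaches $z$. Put $\mu_{t-N}=1$ and $\mu_{i+1}=(1-\sigma_i/D)\mu_i$. For $i\ge t-N$, set
$$x_i'=\mu_ix_i+(1-\mu_i)\hat x_i,$$
and define the output and the measurement noise by the same convex combination. These variables satisfy their constraints and the output equation. The process disturbance that this trajectory requires is
$$x'_{i+1}-Ax_i'-Bu_i=\mu_i\Big(w_i^1+\frac{\sigma_i}{D}(\hat x_{i+1}-x_{i+1})\Big)+(1-\mu_i)\hat w_i^1.$$
The vector in the large parentheses is within $\sigma_i$ of $w_i^1$, so it lies in $\mathcal W_1$. Hence $z'$ is feasible.

The prior term and the stages before $t-N$ contribute $O(\eta^N)$ to $V_{M_t}(z')$. At each later stage $i$, the variables of $z'$ and $z$ differ by $O(\mu_i)$. The stage cost is Lipschitz on the constraint sets, so $V_{M_t}(z')\le J_N(z)+O(\Theta_t)$. The MHE solution $z^*$ therefore satisfies
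$$J_N(z^*)\le V_{M_t}(z^*)\le V_{M_t}(z')\le J_N(z)+O(\Theta_t).\qquad∎$$

**Proof of Proposition 2:** We use the following special case of [16, Theorem 1.3].

> Consider minimizing $\bar c^\top\zeta$ over a product of $\bar m$ convex sets, subject to linear equations of full row rank. Each set has dimension $O(1)$ and a constant-time membership test. Join two equations if they involve a common factor of the product, and suppose a tree decomposition of this graph of width $O(1)$ is given. Suppose the product has diameter $\bar R$ and contains a ball of radius $\bar r$ around a known solution of the equations. Then, for $\bar\varepsilon\in(0,1/2]$, a feasible point whose value is within $\bar\varepsilon\|\bar c\|\bar R$ of the minimum can be found in expected time $\tilde O\big(\bar m\log(\bar R/\bar r)\log(\bar R/(\bar r\bar\varepsilon))\big)$.

For $i<t$, write $(\hat x_i,\hat w_i,\hat y_i)$ as a combination, with weight vector $\vartheta_i$, of the vertices of the fixed polytope
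$$\{(x,w,y)\in\mathcal X\times\mathcal W\times\mathcal Y:y=Cx+w^2\}.$$
Write $\hat x_t$ in the same way using the vertices of $\mathcal X$. Then $f=\sum_if_i(\vartheta_i)$, where the $f_i$ are convex quadratics with uniformly bounded coefficients. Minimize $\sum_i\varphi_i+\Pi\sum_i\bar d_i$ over the sets
$$\{0\le\vartheta_i\le2\cdot\mathbf 1,\ f_i(\vartheta_i)\le\varphi_i\le c\},\qquad\{\|d_i\|\le\bar d_i\le c\},$$
subject to
$$\mathbf 1^\top\vartheta_i=1,\qquad \hat x_{i+1}-A\hat x_i-Bu_i-\hat w_i^1=d_i.$$
The penalty $\Pi=O(1/\sigma)$ is fixed below.

The equations have full row rank and couple only consecutive stages, which gives a path decomposition of width $O(1)$. Take uniform weights, the resulting $d_i$, and $\varphi_i=\bar d_i=c/2$. For large $c$, this solution is the center of an admissible ball of constant radius. Also $\bar R=O(\sqrt m)$ and $\|\bar c\|=O(\sqrt m/\sigma)$.

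The optimal value is at most $f^*=\min_{\mathcal F_t^m}f$. In the stated time we therefore obtain a sequence $z$ with
$$f(z)+\Pi\bar d\le f^*+\tau,\qquad\bar d=\max_i\|d_i\|.$$
The solver returns its final state, which lies in $\mathcal X$.

Now assume the margins are at least $\sigma$, and put $\mu=\bar d/(\bar d+\sigma)$. Form $z'$ by combining $z$ and the true trajectory with weights $1-\mu$ and $\mu$, and then adding $(1-\mu)d_i$ to each process disturbance. The dynamics now hold exactly. Since $\|(1-\mu)d_i\|\le\mu\sigma$, the new disturbances lie in $\mathcal W_1$, so $z'\in\mathcal F_t^m$.

Each stage has moved by $O(\mu)$ and the discount weights are summable. Hence $f(z')\le f(z)+c_1\mu$ for a constant $c_1$. Choose $\Pi=(c_1+1)/\sigma$. Then $\Pi\bar d\ge(c_1+1)\mu$, so $f(z')+\mu\le f^*+\tau$. Thus $z'$ is $\tau$-optimal and $\mu\le\tau$. ∎

Proposition 3 rests on two lemmas. The first shows that the plant (5) can enforce any system of linear inequalities in which few unknowns are in use at a time. The second constructs such a system whose solutions answer an orthogonality query.

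A *list* of width $\kappa$ and size $H$, where $H\ge2$ is a power of two, is a sequence of $L$ linear inequalities in real unknowns with these properties:

- Coefficients and right-hand sides are integers of modulus less than $H$.
- Each unknown has a *lifetime*, an interval of at most $H$ positions outside which it does not occur.
- At most $\kappa$ unknowns are alive at any position, and a designated unknown $\theta$ is alive at the last one.

A *$\gamma$-solution* violates each inequality by at most $\gamma$. A *proper solution* is an exact solution with $\theta\in[0,1]$ and all unknowns of modulus at most $H$.

**Lemma 2.** Given a list and $\sigma\in(0,1/2]$, there is an input sequence for (5), of length $t_*=O(L\log H)$, with the following properties.

(i) Each proper solution yields a trajectory with margin $\sigma$ that satisfies Assumption 1, with $y_t\equiv(1-\sigma)\mathbf 1$ and $o_{t_*}=\Lambda\theta/2$.

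(ii) Each point of $\mathcal F_{t_*}^{t_*}$ yields an $O(\sigma H^5)$-solution whose designated unknown $\hat\theta$ satisfies $|\hat\alpha_{t_*-1}-\hat\theta/2|=O(\sigma H^4)$.

The constants depend only on $\kappa$. Every inequality occupies the same number of consecutive inputs, and these depend only on that inequality, the lifetimes, $H$ and $\sigma$.

*Proof.* We choose vectors $g_t$ with entries in $[-1/2,3]$ and apply $u_t=(6-3\sigma)\mathbf 1-g_t$. A feasible trajectory satisfies
$$\hat y_{t+1}=G_0\hat\xi_t+G_1\hat\xi_{t+1}+u_t+\hat w_t^v+\hat w_{t+1}^2\le\mathbf 1.$$
The bounds on the disturbances then give
$$G_0\hat\xi_t+G_1\hat\xi_{t+1}\le g_t+3\sigma\mathbf 1,\qquad0\le t\le t_*-2. \tag{8}$$

Conversely, let $\xi_0=0$ and let $\xi_t\in[-1/2,1/2]^{\kappa+1}$ satisfy $G_0\xi_t+G_1\xi_{t+1}\le g_t$ for all $t$. Start from $v_0=(2-2\sigma)\mathbf 1$ and $o_0=0$, and set
$$
\begin{aligned}
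&w_t^\xi=\xi_{t+1},\qquad w_t^o=0,\qquad w_t^2=(\sigma-1)\mathbf 1,\\
&w_t^v=(\sigma-4)\mathbf 1+g_t-G_0\xi_t-G_1\xi_{t+1}.
\end{aligned}\tag{9}
$$
Each form in (4) has modulus at most $3/2$, so the entries of $w_t^v$ lie in $[\sigma-4,1]$. This trajectory satisfies all constraints, has margin $\sigma$, and has $y_t\equiv(1-\sigma)\mathbf 1$.

It remains to choose $g_t$. We *impose an equation* by setting to zero the entries of $g_t$ for a pair of opposite forms in (4). Entries not mentioned are set to 3. Since lifetimes are intervals, a greedy assignment gives each unknown a register that it occupies alone while alive. Let $S$ be the least power of two with $S\ge2\kappa H^2$. A register is meant to hold its unknown divided by $S$.

We impose $\rho_j^+=\rho_j$ at every step unless stated otherwise. Each inequality is processed by Horner's rule:

1. In one step, impose $\alpha^+=0$, and leave free the registers of the unknowns whose lifetimes start here.
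2. For each of the $\log H$ binary digits, most significant first, take one step with $\alpha^+=2\alpha$. Follow it by one step with $\alpha^+=\alpha+\chi\rho_j$ for each $j$. Here $\chi$ is the signed digit of the coefficient of the unknown in register $j$, or zero if the register is vacant.
3. In the last of these steps, also set the entry for the form $\alpha^+$ to the right-hand side of the inequality divided by $S$.

After the last inequality, reset $\alpha$, add the register of $\theta$, and double $\log(S/2)$ times. Let $t_*-1$ be the time then reached. From that time on, take $g_t=3\cdot\mathbf 1$.

A proper solution gives an exact execution of these steps. Registers and partial sums have modulus at most $\kappa H^2/S\le1/2$, and the final doublings end at $\theta/2$. With (9), this proves (i).

For (ii), define each unknown as $S$ times the content of its register just after step 1 at the start of its lifetime. By (8), every imposed relation holds up to $3\sigma$. A register therefore drifts by $O(\sigma H\log H)=O(\sigma H^2)$ during one lifetime. The doublings amplify errors by a total factor $O(H)$, so each inequality is evaluated with error $O(\sigma H^3)$. Multiplying by $S=O(H^2)$ bounds its violation by $O(\sigma H^5)$. The final doublings amplify errors by $O(S)$, which gives the bound $O(\sigma H^4)$. ∎

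The next construction uses a deformed cube whose vertices are all visible in a planar projection, an idea that goes back to Klee–Minty and Goldfarb (see [18]). It also uses Balas's description of the convex hull of a union [19].

**Lemma 3.** Let $a^1,\dots,a^n,b\in\{0,1\}^{kh}$. Put $F=1$ if some $a^i$ is orthogonal to $b$, and $F=0$ otherwise. There is a list of width $\kappa=\kappa(k)$, size $H=O(9^h)$ and length $O(nh)$ such that:

(i) it has a proper solution with $\theta=F$;

(ii) every $\gamma$-solution satisfies $|\theta-F|=O(nH^2\gamma)$.

The vector $b$ occurs only in a final block of $O(1)$ inequalities, which does not involve the $a^i$. The length, the size and the lifetimes are independent of all the vectors. The constants depend only on $k$.

*Proof.* **Step 1: encoding a word.** A *point* is a tuple $p=(\lambda,p_0,\dots,p_h)$ subject to the following inequalities for $1\le s\le h$:
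$$p_s\le\lambda,\qquad E_s^0(p):=3p_{s-1}-p_s\ge0,\qquad E_s^1(p):=3\lambda-3p_{s-1}-p_s\ge0. \tag{10}$$
We call $\lambda$ its *mass* and define its *shadow* by
$$\operatorname{sh}(p)=\Big(\lambda,\ p_0,\ \sum_{s=1}^h9^{h-s}p_s\Big).$$
Note that
$$E_s^0(p)+E_s^1(p)=3\lambda-2p_s. \tag{11}$$

For a word $\beta\in\{0,1\}^h$, define a point $p(\beta)$ by $\lambda=1$, $p_h=0$, and
$$p_{s-1}=\begin{cases}p_s/3,&\beta_s=0,\\1-p_s/3,&\beta_s=1.\end{cases}$$
Its entries lie in $[0,1]$. It satisfies $E_s^{\beta_s}=0$, and hence $E_s^{1-\beta_s}\ge1$ by (11).

Put $\omega_h=1$ and $\omega_s=9^{h-s}+3(-1)^{\beta_{s+1}}\omega_{s+1}$ for $s<h$. Backward induction gives $|\omega_s-9^{h-s}|\le9^{h-s}/2$. So the $\omega_s$ are positive integers with $3\sum_s\omega_s\le9^h$. Since $E_s^{\beta_s}(p)=3\beta_s\lambda+3(-1)^{\beta_s}p_{s-1}-p_s$, collecting terms gives, for every tuple $p$,
$$\sum_{s=1}^h\omega_sE_s^{\beta_s}(p)=\phi(\beta)^\top\operatorname{sh}(p),\qquad\phi(\beta)=\Big(3\sum_s\omega_s\beta_s,\ 3(-1)^{\beta_1}\omega_1,\ -1\Big). \tag{12}$$
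The entries of $\phi(\beta)$ are integers of modulus at most $9^h$. Thus one inequality on the three-dimensional shadow controls all $h$ slacks $E_s^{\beta_s}$.

**Step 2: the list.** Split each vector into $k$ words of length $h$. Write $b_j$ for the words of $b$, and $a_{js}^i$, $b_{js}$ for the entries.

Block $i$, for $1\le i\le n$, has a scalar unknown $\theta_i$. For each $j\le k$ it also has vectors $U_j^i,Z_j^i\in\mathbb R^3$ and two points $p^{ij},q^{ij}$. The points $q^{i1},\dots,q^{ik}$ share a single mass unknown $\lambda_i$. Let $Z_j^0=0$, and let $\theta_0$ and $U_j^0$ be free unknowns. Block $i$ consists of (10) for its points, together with
$$\theta_i=\theta_{i-1},\qquad U_j^i=U_j^{i-1}=\operatorname{sh}(p^{ij}),\qquad Z_j^i=Z_j^{i-1}+\operatorname{sh}(q^{ij}), \tag{13}$$
$$\theta_i+\sum_{j,s}a_{js}^iE_s^0(p^{ij})\ge1,\qquad a_{js}^iE_s^0(q^{ij})\le0\ \text{ for all }j,s. \tag{14}$$
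With $\theta=\theta_n$, the final block is
$$\phi(b_j)^\top U_j^n\le0,\quad\phi(b_j)^\top Z_j^n\le0\ \text{ for all }j,\qquad0\le\theta\le1,\qquad\theta\le(Z_1^n)_1. \tag{15}$$

Write each equation as two inequalities, and expand each long sum using unknowns for its partial sums. Within a block, treat the points one after another, each in order of increasing $s$. The unknowns alive at any position are then the $O(k)$ unknowns shared with adjacent blocks and a bounded number of coordinates and partial sums. Blocks and lifetimes have length $O(h)$, so a size $H=O(9^h)$ suffices. Keeping terms with zero coefficients makes the length and the lifetimes independent of the vectors.

**Step 3: a proper solution.** Set $\theta_i=F$, $p^{ij}=p(b_j)$ and $U_j^i=\operatorname{sh}(p(b_j))$. The first inequality in (14) is immediate if $F=1$. If $F=0$, each $i$ has a position with $a_{js}^i=b_{js}=1$, and there $E_s^0(p^{ij})\ge1$.

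If $F=0$, set all $q^{ij}=0$. If $F=1$, choose one $i$ with $a^i$ orthogonal to $b$. Set $q^{ij}=p(b_j)$ for this $i$, and set all other $q^{ij}$ to zero. For the chosen $i$, $a_{js}^i=1$ implies $b_{js}=0$, so the second part of (14) holds. In both cases $Z_j^n=F\operatorname{sh}(p(b_j))$, and (15) follows from (12). All unknowns are $O(9^h)$, so the solution is proper for a suitable $H$.

**Step 4: approximate solutions.** In a $\gamma$-solution, (10), (15) and the second part of (14) hold up to $\gamma$. The other relations hold up to $O(h\gamma)$. For each point $p$ of the solution, define
$$\psi_j(p)=\phi(b_j)^\top\operatorname{sh}(p)+9^h\gamma.$$
By (12), $\psi_j(p)\ge\sum_s\omega_s\big(E_s^{b_{js}}(p)+\gamma\big)$. Every term of this sum is nonnegative and $\omega_s\ge1$, so
$$\psi_j(p)\ge E_s^{b_{js}}(p)+\gamma\ge0\quad\text{for all }s. \tag{16}$$

Summing (13) over blocks gives $\operatorname{sh}(p^{ij})=U_j^n+O(nh\gamma)$ and $\sum_i\operatorname{sh}(q^{ij})=Z_j^n+O(nh\gamma)$. Together with (15), this yields
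$$\psi_j(p^{ij})=O(nh9^h\gamma),\qquad\sum_i\psi_j(q^{ij})=O(nh9^h\gamma). \tag{17}$$

*Case 1: $F=1$.* Choose $a^i$ orthogonal to $b$. Every term of the sum in (14) with $a_{js}^i=1$ has $b_{js}=0$, so it is at most $\psi_j(p^{ij})$ by (16). Since $\theta=\theta_i+O(n\gamma)$, (17) gives
$$1-O(nh^29^h\gamma)\le\theta\le1+\gamma.$$

*Case 2: $F=0$.* For each $i$, choose $(j,s)$ with $a_{js}^i=b_{js}=1$. By (10), (11), (14) and (16),
$$\lambda_i\le E_s^0(q^{ij})+E_s^1(q^{ij})+2\gamma\le\sum_{j'=1}^k\psi_{j'}(q^{ij'})+2\gamma.$$
Summing over $i$ and using (15) and (17) gives
$$-\gamma\le\theta\le\sum_i\lambda_i+O(nh\gamma)\le O(nh9^h\gamma).$$

Since $h^29^h=O(H^2)$, both cases give (ii). ∎

**Proof of Proposition 3:** Take $\kappa=\kappa(k)$ from Lemma 3. Let $D_0$ be the diameter of the box for $(\xi,v)$, which does not depend on $\Lambda$, and put $\Lambda=\lceil5\Gamma(D_0+3)\rceil$.

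Apply Lemma 2 to the list and the proper solution of Lemma 3. Blocks $1,\dots,n$ give the prefix. The final block and the closing steps give the suffix. Since $\log H=O(h)$, claims 1 and 2 follow, and $o_{t_*}=\Lambda F/2$.

For large $c$, (6) gives $M\ge t_*$, so the window at time $t_*$ starts at zero. By Lemmas 2(ii) and 3(ii), every feasible trajectory satisfies
$$|\hat\alpha_{t_*-1}-F/2|=O(nH^7\sigma).$$
Because $9^7<2^{23}$, (6) makes this at most $1/\Lambda$ when $c$ is large. Then $|\hat o_{t_*}-o_{t_*}|\le2$, and so $r_{t_*}\le D_0+2$.

Any $\tilde x$ as in claim 3 is therefore within $\Gamma(D_0+3)\le\Lambda/5$ of the true state. Its last entry exceeds $\Lambda/4$ exactly when $F=1$. ∎
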